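# A SQUARE ROOT LAW FOR THE ORACLE COST OF DETERMINISTIC BUNDLE STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic descent with nonsmooth regularization for $L$-Lipschitz functions on $\mathbb R^n$, $n\ge2$, assuming neither convexity nor semismoothness. For the regularization $\epsilon|x-y|$, a step must either decrease the objective by $\epsilon\delta/4$ within distance $\delta$ or certify Goldstein $(\delta,\epsilon)$-stationarity. For $L/\epsilon\ge2$, we prove that the optimal number of oracle calls per step is $(L/\epsilon)^{(n-1)/2}$, up to a factor $C^n\log(L/\epsilon)$. This is the square root of the cost of polling all directions. The upper bound comes from a bundle method that uses only function values. The lower bound holds for smooth functions and every local oracle, and it excludes deterministic methods of polynomial complexity for finding Goldstein stationary points. For a wider class of nonsmooth regularizations, some of them nonconvex, we bound the cost on both sides through square roots of packing numbers.

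**Key words.** proximal point, bundle methods, nonsmooth regularization, Goldstein subdifferential, oracle complexity

**AMS subject classifications.** 49J52, 68Q25, 90C26, 90C56, 90C60

## 1. Introduction

This paper concerns the work that a deterministic method needs to reach approximate stationarity in the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

when $f$ is only known to be Lipschitz.

The classical deterministic tools are the bundle methods of Lemaréchal [11] and Wolfe [18], extended to nonconvex objectives by Mifflin [14] and Kiwiel [9]. They collect information around a center $x$ in null steps, until they can either move the center or recognize it as nearly stationary. Chrétien and Hero [4] combined this scheme with a regularization $\Psi$ that may be nonsmooth and nonconvex. They accept a trial point $y$ when

$$f(y)+\lambda\Psi(x,y)\le f(x),\tag{1.2}$$

and their analysis leads to points satisfying

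$$0\in\partial f(x)+\lambda\,\partial\Psi(x,x).\tag{1.3}$$

Their proof needs Bihain's semidifferentiability [2] and a symmetry condition on $\Psi$, and it gives no bound on the number of null steps. We ask how many are needed. For a finite stopping test, $\partial f$ in (1.3) is replaced by the Goldstein subdifferential $\partial_\delta f$. Two examples show what the question contains.

EXAMPLE 1 (Goldstein stationarity). For $\lambda\Psi(x,y)=\epsilon|x-y|$, the stopping test says that $\partial_\delta f(x)$ has an element of norm at most $\epsilon$. Let $L$ be the Lipschitz constant, let $\Delta$ bound the initial optimality gap, and put $\kappa=L/\epsilon$ and $K=\Delta/(\epsilon\delta)$. Goldstein's conceptual method [7] stops after at most $K$ moves. Randomized implementations need $O(K\kappa^2)$ oracle calls, up to a logarithm, in any dimension [19, 6].

Dimension-free deterministic bounds are known under quantitative assumptions on nonconvexity [10] or smoothness [8]. Without such assumptions, Jordan, Kornowski, Lin, Shamir and Zampetakis [8] and Tian and So [17] proved lower bounds linear in $n$. Polling a net of directions costs about $\kappa^{n-1}$ calls per move. The existence of a deterministic method of polynomial complexity was left open in [8].

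EXAMPLE 2 (Separable regularizations). The experiments in [4] use $\sum_i|x_i-y_i|$ and the nonconvex function $\sum_i\log(1+|x_i-y_i|)$. For both, $\partial\Psi(x,x)$ is a cube. One would like to know how the shape of this set affects the cost.

In Example 1, let $S$ be the optimal number of calls needed either to make a sufficient move or to certify stationarity. Our main result is that, for $n\ge2$ and $\kappa>1$,

$$\kappa^{-1/2}(\kappa^2-1)^{n/4}-2\ \le\ S\ \le\ C^n\kappa^{(n-1)/2}\log(2\kappa),\tag{1.4}$$

where $C$ is an absolute constant. In each fixed dimension, the exponent of $\kappa$ is therefore exactly $(n-1)/2$.

If $K\ge4$, the same lower bound holds for finding a stationary point, which answers the question of [8] in the negative. The upper bound for that task is the right side of (1.4) times $4K+1$. For descent methods that query within distance $\delta$ of their center, a factor of order $K$ is necessary once $K\ge250$ and $\kappa\ge32$. All bounds count oracle calls only.

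The lower bounds refine the resisting oracle of [8, 17], which gives the same value and gradient at every query and hides a direction of descent. Here that direction only has to avoid narrow cones around the differences of the queries. The main new point is that this count over *pairs* of queries can be matched by an algorithm. Its balance of costs resembles Shanks's baby-step giant-step method [16], and it uses a greedy covering argument as in [12]. The exponent $(n-1)/2$ also occurs in flow trapping [3]. There it comes from a Lipschitz gradient, which we do not have.

Section 2 defines regularized steps and their cost, and Section 3 proves the lower bounds. Section 4 presents the bundle method, with its complexity and convergence. Section 5 compares the regularizations of the two examples.

Our notation follows [5]. The Euclidean norm is $|\cdot|$, and $B(x,\delta)$ is a closed ball. For a finite set, $|\cdot|$ denotes cardinality. A set is *$s$-separated* if distinct points of it are at distance at least $s$. Logarithms are natural unless a base is shown. We write $\partial f$ for Clarke's subdifferential, $\partial\Psi$ for the subdifferential in the second variable, and

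$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y).$$

This set is compact, and the map $(x,\delta)\mapsto\partial_\delta f(x)$ is locally bounded with closed graph [9]. Lebourg's mean value theorem [5, Theorem 2.3.7] gives, for $y,z\in B(x,\delta)$,

$$f(z)-f(y)=\langle g,z-y\rangle\quad\text{for some }g\in\partial_\delta f(x).\tag{1.5}$$

## 2. Regularized steps

Throughout, $n\ge2$ and $\delta>0$. The relaxation parameter $\lambda$ is absorbed into $\Psi$.

**Assumptions 1** (Objective function).

(i) $f$ is $L$-Lipschitz on $\mathbb R^n$.

(ii) $f(0)-\inf f\le\Delta$.

**Assumptions 2** (Regularization function). The function $\Psi$ is locally Lipschitz. There is a finite, convex, positively homogeneous function $\psi$, positive away from the origin, such that for all $x,y$:

(i) $0\le\Psi(x,y)\le\psi(y-x)$;

(ii) $\partial\Psi(x,x)=\partial\psi(0)$.

No symmetry is required. Both functions of Example 2 satisfy these assumptions with $\psi$ the $l_1$ norm. The *Euclidean case* is $\psi=\epsilon|\cdot|$. In general we put

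$$\epsilon=\min_{|u|=1}\psi(u),\qquad\bar\epsilon=\max_{|u|=1}\psi(u),\qquad\kappa=\frac L\epsilon,\qquad K=\frac{\Delta}{\epsilon\delta}.$$

In all complexity bounds we assume $\kappa>1$. The convex body $W=\{w\mid\psi(w)\le L\}$ lies in $B(0,\kappa)$ and contains a point of norm $\kappa$. We denote by $M(s)$ the largest cardinality of an $s$-separated subset of $W$.

**Definition 2.1.** *A point $x$ is* $\delta$-stationary *if $0\in\partial_\delta f(x)+\partial\Psi(x,x)$. A* regularized step *at $x$ either declares, correctly, that $x$ is $\delta$-stationary, or returns a point $y$ with*

$$\psi(y-x)\le\epsilon\delta,\qquad f(y)\le f(x)-\epsilon\delta/4.\tag{2.1}$$

Condition (2.1) implies $|y-x|\le\delta$, and it implies the test (1.2) with $\lambda=1/4$.

**LEMMA 2.2.** *A point $x$ fails to be $\delta$-stationary if and only if some $v$ satisfies $\langle g,v\rangle<-\psi(v)$ for all $g\in\partial_\delta f(x)$.*

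*Proof.* The compact convex set $\partial_\delta f(x)+\partial\psi(0)$ has support function $v\mapsto\max_g\langle g,v\rangle+\psi(v)$. It misses the origin exactly when this function takes a negative value. □

An oracle is *local* if its reply at $y$ includes $f(y)$ and depends only on the germ of $f$ at $y$. It may return a subgradient, all derivatives, or the germ itself. Fix such an oracle. Methods are deterministic and know $n,L,\Delta,\delta,\Psi$. We consider three optimal worst-case numbers of calls:

- $S$, for a regularized step at the origin under Assumption 1(i);
- $T$, for producing a $\delta$-stationary point under Assumptions 1;
- $T_{\rm loc}$, for the same task when only local descent methods are allowed.

A *local descent method* keeps a center, initially the origin, where it makes its first call. It queries only within distance $\delta$ of the center. It moves the center only to a queried point of strictly smaller value, and it outputs its last center. Clearly $T\le T_{\rm loc}$.

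## 3. Lower bounds

We first bound the cost of one step. We then show that a local descent method can be made to pay a comparable cost repeatedly.

### 3.1. Hidden directions of descent

The first lemma is an asymmetric form of McShane's extension [13].

**LEMMA 3.1.** *Let $Y\subset\mathbb R^n$ be finite, $z\in Y$ and $|g|\le L$. Suppose that some $v$ satisfies*

$$\langle g,v\rangle<-\psi(v),\qquad L\operatorname{dist}\big(v,\mathbb R(y-y')\big)>\psi(v)\quad\text{for all distinct }y,y'\in Y.\tag{3.1}$$

*Then there is an $L$-Lipschitz $C^\infty$ function $f\ge-4\delta\min\{L,\bar\epsilon\}$ that equals $\langle g,\cdot-y\rangle$ near each $y\in Y$, and for which $z$ is not $\delta$-stationary.*

*Proof.* Normalize $|v|=1$. Choose $\beta$ with $\psi(v)<\beta\le\frac87\psi(v)$ such that (3.1) still holds with $\beta$ in place of $\psi(v)$. Then $\beta<L$. Let $\sigma$ be the support function of

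$$Z=\{\zeta\mid|\zeta|\le L,\ \langle\zeta,v\rangle\le-\beta\}.$$

This set contains $g$.

Let $w=y-y'$ for distinct $y,y'\in Y$, and let $p$ be the projection of $v$ on $w^\perp$. We have $L|p|>\beta$. For $L'<L$ close to $L$, the vector $-L'p/|p|$ is interior to $Z$ and orthogonal to $w$. Hence $\sigma(w)>0$.

For small $\rho>0$, the balls $B(y,\rho)$, $y\in Y$, are disjoint. Define $\phi$ on their union $X$ by $\phi=\langle g,\cdot-y\rangle$ on $B(y,\rho)$. After decreasing $\rho$, we have

$$\phi(a)-\phi(b)\le\sigma(a-b)\qquad(a,b\in X).$$

Within one ball this holds because $g\in Z$. For different balls it follows by continuity from $\sigma(y-y')>0$. Consequently,

$$f_1(a)=\min_{b\in X}\{\phi(b)+\sigma(a-b)\}$$

agrees with $\phi$ on $X$. Subadditivity gives $f_1(a)-f_1(a')\le\sigma(a-a')$ everywhere. Thus $f_1$ is $L$-Lipschitz and

$$f_1(a+tv)\le f_1(a)-\beta t\qquad(t\ge0).\tag{3.2}$$

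To bound the function below, put

$$f_2(a)=-\beta\min\big\{\tfrac72\delta,\ \max\{\tfrac12\delta,\ 2\delta+\langle v,a-z\rangle\}\big\}.$$

This function is $L$-Lipschitz, negative, and at least $-4\delta\min\{L,\bar\epsilon\}$. It satisfies (3.2) on segments in $B(z,3\delta/2)$. The function $\max\{f_1,f_2\}$ therefore satisfies (3.2) on these segments, and it equals $\phi$ near $Y$.

Let $f$ be its convolution with an even, nonnegative mollifier of small support. This preserves the Lipschitz constant, the lower bound and the affine germs on $Y$. On $B(z,\delta)$ we have $\langle\nabla f,v\rangle\le-\beta<-\psi(v)$, and Lemma 2.2 applies. □

**LEMMA 3.2.** *Let $0<s<1$ and $0\le a<1$. If $Y$ is a finite set with*

$$|Y|^2\le\sqrt{1-s^2}\,\big(\sqrt{1-a^2}/s\big)^{n-1},$$

*then some unit vector $v$ has $v_1>a$ and $\operatorname{dist}(v,\mathbb R(y-y'))>s$ for all distinct $y,y'\in Y$.*

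*Proof.* Let $\omega$ be the volume of the unit ball of $\mathbb R^{n-1}$. By projection, the part of the unit sphere where $v_1>a$ has area at least $\omega(1-a^2)^{(n-1)/2}$. The excluded vectors form at most $|Y|(|Y|-1)$ caps. Each cap is a graph over a ball of radius $s$, with area at most $\omega s^{n-1}/\sqrt{1-s^2}$. Their total area is too small to cover that part of the sphere. □

### 3.2. Main results

**THEOREM 3.3.** *Let $q=S$, or let $q=T$ and assume $\Delta\ge4\delta\min\{L,\bar\epsilon\}$.*

*(i) In the Euclidean case, $q+2>\kappa^{-1/2}(\kappa^2-1)^{n/4}$.*

*(ii) Under Assumptions 2, if $\kappa>2$, then $q+2>\sqrt{M(12)/\kappa}$.*

*Both bounds remain true when only $C^\infty$ objectives are allowed.*

*Proof.* Fix a vector $g$ of norm $L$, specified below. Run a method for at most $q$ calls, answering a query at $y$ as for the function $\langle g,\cdot-y\rangle$. Let $Y$ consist of the origin, the queries and the output point, if there is one. Then $|Y|\le q+2$. Let $z$ be the output point in the case of $T$. In the case of $S$, or if there is no output, let $z=0$.

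Suppose that (3.1) has a solution. The function of Lemma 3.1 is then admissible and produces exactly this run. It vanishes on $Y$, and $z$ is not $\delta$-stationary. The method has therefore either failed to stop or given a wrong answer. It remains to solve (3.1) when the asserted bound fails.

For (i), take $g=-Le_1$, where $e_1$ is the first coordinate vector, and apply Lemma 3.2 with $a=s=1/\kappa$. Its hypothesis becomes $|Y|^2\le(\kappa^2-1)^{n/2}/\kappa$.

For (ii), choose $w_0\in W$ of norm $\kappa$ and take $g=-Lw_0/\kappa$. Let $E\subset W$ be $12$-separated with $M(12)$ points. The set $E'=\frac34w_0+\frac14E$ lies in $W$ and is $3$-separated. Every $v\in E'$ satisfies

$$\langle g,v\rangle\le-L\kappa/2<-L\le-\psi(v).$$

Consider the points of $E'$ within distance $1$ of a given line through the origin. Their projections on the line are at least $\sqrt5$ apart and lie in an interval of length $2\kappa$. There are thus at most $\kappa+1$ such points. All the lines $\mathbb R(y-y')$ together exclude fewer than $\kappa|Y|^2$ points. If $\kappa|Y|^2\le M(12)$, a point of $E'$ remains, and it solves (3.1). □

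**THEOREM 3.4.** *In the Euclidean case with $\kappa\ge32$,*

$$T_{\rm loc}\ge\big\lfloor K/250\big\rfloor\,\big\lfloor(\kappa/22)^{(n-1)/2}\big\rfloor,$$

*even when only $C^\infty$ objectives are allowed.*

*Proof.* Call the two factors $R$ and $m$, and assume $R\ge1$. Divide the first $Rm$ calls into $R$ epochs of $m$ calls. Put $s_k=40k\delta$ and

$$\Sigma_k=\{y\mid-17\delta\le y_1-s_k\le19\delta\},\qquad c_k(y)=4\epsilon\max\{0,y_1-s_k\}.$$

After epoch $k$ we construct a smooth function $h_k\ge0$ supported in $\Sigma_k$. During that epoch, a query at $y$ is answered as for the function

$$a\longmapsto-4\epsilon a_1+h_1(a)+\dots+h_{k-1}(a)+c_k(y).$$

We claim that all queries up to the end of epoch $k$ have $y_1\le s_k+2\delta$. By induction, the center and all earlier queries have first coordinate below $s_k$ when the epoch begins. While the center has first coordinate at most $s_k$, queries have $y_1\le s_k+\delta$. If the center moves beyond $s_k$, its value is $-4\epsilon s_k$. No reply through epoch $k$ is smaller, so it cannot move again in this epoch. The claim follows.

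Let $Y$ be the set of queries of epoch $k$. Since

$$m^2\le(\kappa/22)^{n-1}\le\tfrac{\sqrt3}{2}\big(\sqrt3\,\kappa/32\big)^{n-1},$$

Lemma 3.2 applies with $a=1/2$ and $s=16/\kappa$. Let $v^k$ be the resulting vector, and define the norm

$$\|w\|=\tfrac\epsilon2\,|\langle w,v^k\rangle|+\tfrac L4\operatorname{dist}(w,\mathbb Rv^k).$$

Distinct $y,y'\in Y$ satisfy $\|y-y'\|>4\epsilon|y-y'|\ge|c_k(y)-c_k(y')|$. For small $\rho>0$, the function

$$a\longmapsto\max\Big\{0,\ \max_{y\in Y}\big[c_k(y)-\max\{0,\|a-y\|-\rho\}\big]\Big\}$$

is therefore equal to the constant $c_k(y)$ near each $y\in Y$. It is $1$-Lipschitz for $\|\cdot\|$. We have $c_k\le8\epsilon\delta$ on $Y$ and $\|w\|\ge\epsilon|w|/2$. Its support thus lies within distance $16\delta+2\rho/\epsilon$ of the slab $s_k\le y_1\le s_k+2\delta$.

Taking $\rho$ small and mollifying slightly, we obtain $h_k$ supported in $\Sigma_k$, with the same germs on $Y$ and with

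$$|\nabla h_k|\le\epsilon/2+L/4,\qquad\langle\nabla h_k,v^k\rangle\le\epsilon/2.$$

By the claim, $h_k$ vanishes near all queries of earlier epochs. If the method stops early, we end the current epoch there and set the later $h_k$ to zero.

Let $\chi$ be a smooth $1$-Lipschitz function with $\chi(t)=t$ for $t\le s_R+20\delta$ and $\chi\le s_R+21\delta$. Define

$$f(y)=-4\epsilon\chi(y_1)+\sum_kh_k(y).$$

This function reproduces all replies. It is $L$-Lipschitz because the slabs $\Sigma_k$ are disjoint. Moreover, $f(0)-\inf f\le(160R+84)\epsilon\delta\le\Delta$.

The ball of radius $\delta$ around the last center meets at most one slab $\Sigma_k$, and $\chi(y_1)=y_1$ on it. On this ball,

$$\langle\nabla f,v^k\rangle\le-2\epsilon+\epsilon/2<-\epsilon,$$

where $e_1$ replaces $v^k$ if all the $h_k$ vanish there. The center is not $\delta$-stationary, so $Rm$ calls do not suffice. □

## 4. Bundle implementations

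We now construct a method that nearly attains these bounds.

### 4.1. Background

Consider the Euclidean case with $\kappa$ large, a unit vector $v$, and the function

$$y\longmapsto\tfrac L2\operatorname{dist}(y-x,\mathbb Rv)-2\epsilon\langle v,y-x\rangle.$$

The point $x$ is not stationary, yet decrease occurs only in a cone of angle about $4/\kappa$. A fixed list of trial points meeting every such cone needs at least a constant times $\kappa^{n-1}$ points, for fixed $n$. To do better, one failed trial must rule out many directions.

Suppose that we hold a bundle of $N$ points at which $f$ is low. If a new trial point has a high value, it rules out the directions leading to it from all $N$ points. If it has a low value, it can join the next bundle. With $p$ candidate directions, about $N$ successes renew the bundle and about $p/N$ failures remove most candidates. These costs balance at $N=\sqrt p$.

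The first bundle is free, since points very close to $x$ cannot have high values. Each renewal doubles the stepsize, so only logarithmically many renewals are needed. Unlike the bundles of [4, 9], ours contains no subgradients.

### 4.2. The doubling bundle method

Fix a center $x$ and a nonempty compact convex set $V\subset\{\psi\le2\}$. Put

$$\tau=\frac{\epsilon\delta}2,\qquad r=\frac1{12L},\qquad J=\lceil\log_2(8\kappa+3)\rceil.$$

Since $|v|\le2/\epsilon$ on $V$, we have $x+tV\subset B(x,\delta)$ for $0\le t\le\tau$. The stepsizes and levels are

$$t_j=2^{j-J}\tau,\qquad\ell_j=f(x)+\tfrac14\tau-\tfrac34t_j\qquad(0\le j\le J).$$

In particular, $t_J=\tau$ and $\ell_J=f(x)-\epsilon\delta/4$.

Let $P$ be a maximal $r$-separated subset of $V$. Every point of $V$ is within distance $r$ of $P$. By convexity, for all $a,v\in P$ we can fix $\mu(a,v)\in P$ with

$$\big|\mu(a,v)-\tfrac12(a+v)\big|\le r.\tag{4.1}$$

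Let $D$ be the largest number of points of $P$ in a ball of radius $2r$, and let $N=\lceil\sqrt{|P|}\,\rceil$.

Below, $H$ holds the directions not yet ruled out, $A$ is the current bundle, and $U$ is the next one.

**PROCEDURE 1** (Search in $V$).

**Step 0** *(Initialization)* Evaluate $f(x)$. Set $j=0$, $H=P$ and $U=\emptyset$. Let $A$ be any $N$ elements of $P$.

**Step 1** *(Final tests)* If $|H|>2DN$, go to Step 2. Otherwise evaluate $f(x+\tau v)$ for all $v\in H$. Return one of these points whose value is at most $\ell_J$. If there is none, report failure and stop.

**Step 2** *(Direction finding)* For $b\in P\setminus U$, let

$$H(b)=\{v\in H\mid\mu(a,v)=b\text{ for some }a\in A\}.$$

Choose $b$ maximizing $|H(b)|$, and evaluate $f$ at $y=x+t_{j+1}b$.

**Step 3** *(Deletion)* If $f(y)>\ell_{j+1}$, remove $H(b)$ from $H$ and go to Step 1.

**Step 4** *(Bundle update)* If $j+1=J$, return $y$. Otherwise add $b$ to $U$. If now $|U|=N$, set $A=U$, empty $U$ and increase $j$ by one. Go to Step 1.

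All choices are resolved by a fixed ordering of $P$.

Call a finite family of such sets $V$ *complete* if, whenever $\psi(v)=1$, some multiple $\theta v$ with $\theta\ge1$ belongs to one of them.

**Algorithm 1** (Doubling bundle method). Fix a complete family and start at $x=0$.

**Step 1** *(Search)* Run Procedure 1 at $x$ on each member of the family, until a point $y$ is returned.

**Step 2** *(Stopping criterion)* If every run fails, declare $x$ to be $\delta$-stationary and stop.

**Step 3** *(Serious step)* Set $x=y$ and go to Step 1.

### 4.3. Complexity and convergence

We first check that a good direction is never lost.

**LEMMA 4.1.** *Every point returned by Procedure 1 satisfies (2.1). Suppose that $f$ is $L$-Lipschitz on $B(x,\delta)$ and that some $v^*\in V$ satisfies*

$$\langle g,v^*\rangle\le-1\qquad\text{for all }g\in\partial_\delta f(x).\tag{4.2}$$

*Then the procedure does not report failure.*

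*Proof.* A returned point lies in $x+\tau V$ and has value at most $\ell_J$. This gives (2.1).

For the second assertion, we have throughout the procedure

$$f(x+t_ja)\le\ell_j\qquad(a\in A).\tag{4.3}$$

For $j\ge1$, this was tested before $a$ entered the bundle. For $j=0$, the Lipschitz bound gives $f(x+t_0a)\le f(x)+2\kappa t_0$. This is at most $\ell_0$ because $2^J\ge8\kappa+3$.

Choose $v\in P$ with $|v-v^*|\le r$. Suppose that $v\in H(b)$ in Step 2, say $b=\mu(a,v)$ with $a\in A$. The point

$$z=x+t_j(a+v^*)=x+t_{j+1}\tfrac12(a+v^*)$$

lies in $B(x,\delta)$. By (1.5), (4.2) and (4.3), $f(z)\le\ell_j-t_j$. By (4.1), the trial point $y=x+t_{j+1}b$ satisfies

$$|y-z|\le t_{j+1}r+t_jr=3t_jr.$$

Hence

$$f(y)\le\ell_j-t_j+\tfrac14t_j=\ell_{j+1}.$$

So $v$ is never deleted. If the final tests are reached, they include $v$, and

$$f(x+\tau v)\le f(x+\tau v^*)+L\tau r\le f(x)-\tfrac{11}{12}\tau\le\ell_J.$$

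The procedure then returns a point. □

The next lemma gives the square root.

**LEMMA 4.2.** *For any function $f$, Procedure 1 stops after at most*

$$2D\sqrt{|P|}\,\big(J+4+2\log|P|\big)\tag{4.4}$$

*evaluations.*

*Proof.* If $\mu(a,v)=b$, then $|a+v-2b|\le2r$. Thus $\mu$ is at most $D$-to-one in each variable when the other is fixed.

At Step 2 we have $|U|<N$ and $|H|>2DN$. For each $a\in A$, at most $D|U|<|H|/2$ elements $v\in H$ have $\mu(a,v)\in U$. There are therefore at least $N|H|/2$ pairs $(a,v)\in A\times H$ with $\mu(a,v)\notin U$. Any pair $(b,v)$ arises from at most $D$ of them. It follows that

$$\sum_{b\in P\setminus U}|H(b)|\ge\frac{N|H|}{2D}.$$

In particular, Step 2 is well defined. Since $|P|\le N^2$, the chosen $b$ satisfies

$$|H(b)|\ge\frac{N|H|}{2D|P|}\ge\frac{|H|}{2DN}.$$

Each deletion thus multiplies $|H|$ by at most $\exp(-1/(2DN))$. The set $H$ is never enlarged, so the whole run has at most $1+2DN\log|P|$ deletions.

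Step 4 is reached at most $NJ$ times. The final tests use at most $2DN$ calls, and Step 0 uses one. The total is at most $DN(J+4+2\log|P|)$, and $N\le2\sqrt{|P|}$. □

In general, the factor $D$ can be absorbed by a change of scale.

**LEMMA 4.3.** *If $V=\{\psi\le1\}$, then $D^2|P|\le M(1/400)$.*

*Proof.* Let $Q\subset P$ consist of $D$ points in a ball of radius $2r$. Consider the points

$$\tfrac1{31}(25p+5q+q')\in V,\qquad(p,q,q')\in P\times Q\times Q.$$

Two of them with different $p$ are at distance at least $(25r-20r-4r)/31=r/31$. If $p$ agrees and $q$ differs, the distance is at least $(5r-4r)/31$. If only $q'$ differs, it is at least $r/31$. Multiplying by $L$ gives $D^2|P|$ points of $W$ that are $1/372$-separated. □

We can now prove the upper bounds.

**THEOREM 4.4.** *Under Assumptions 1 and 2, a regularized step can be performed with at most*

$$S^+=8\sqrt{M(1/400)}\,\log M(1/400)$$

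*function values. In the Euclidean case one can instead take*

$$S^+=C^n\kappa^{(n-1)/2}\log(2\kappa),$$

*with $C$ an absolute constant. In both cases, $S\le S^+$ and $T\le T_{\rm loc}\le(4K+1)S^+$.*

*Proof.* Suppose that $x$ is not $\delta$-stationary. Lemma 2.2 gives a solution of (4.2) with $\psi(v^*)=1$. Its multiples by $\theta\ge1$ also solve (4.2). By completeness and Lemma 4.1, Algorithm 1 does not stop at $x$. Each iteration is therefore a regularized step. By (2.1) there are at most $4K$ serious steps, and the algorithm is a local descent method. It remains to choose the family and count calls.

In general, take the single set $V=\{\psi\le1\}$, and write $M=M(1/400)$. Since $W$ contains a segment of length $\kappa$, we have $M\ge400\kappa$. Hence $J+4\le2\log M$. Lemmas 4.2 and 4.3 bound the number of calls by $8\sqrt M\log M$.

In the Euclidean case, take a maximal $1$-separated subset of the unit sphere. By volume comparison it has at most $3^n$ elements. For each element $u$, put

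$$V_u=\{w\mid\langle u,w\rangle=1/\epsilon,\ |w|\le2/\epsilon\}.$$

If $\psi(v)=1$, some $u$ satisfies $\langle u,\epsilon v\rangle\ge1/2$. Then $\theta v\in V_u$ for some $\theta\in[1,2]$, so the family is complete.

Each $V_u$ is an $(n-1)$-dimensional ball of radius $\sqrt3/\epsilon$. Volume comparison in its hyperplane gives

$$|P|\le(1+24\sqrt3\,\kappa)^{n-1}\le(43\kappa)^{n-1},\qquad D\le5^{n-1}.$$

Summing (4.4) over at most $3^n$ sets proves the bound. □

The same steps give convergence when no Lipschitz constant is known. Asymptotic stationarity results of this kind are familiar for direct search [1]. We record one for comparison with [4, Theorem 4.5], since it needs neither semidifferentiability nor symmetry.

**COROLLARY 4.5.** *Let $f$ be locally Lipschitz with bounded sublevel sets, and let $\Psi$ satisfy Assumptions 2. Let $(\lambda_l)$ be a positive nonincreasing sequence with limit $\lambda^*\ge0$. At $x^k$, perform the search of Algorithm 1 with regularization $\lambda_l\Psi$, $\delta=2^{-l}$ and $L=2^l$, for $l=1,2,\dots$, until a point $x^{k+1}$ is returned. Then*

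$$0\in\partial f(x^*)+\lambda^*\partial\Psi(x^*,x^*)$$

*holds at $x^*=x^k$ if this loop never ends, and otherwise at every accumulation point $x^*$ of $(x^k)$. If $\lambda^*=0$, these points are Clarke stationary.*

*Proof.* Each search is finite and each returned point satisfies (2.1), whether or not the guess for $L$ is valid. The iterates thus stay in a compact sublevel set. For large $l$, the guess is valid on all the balls used. A failed search at $x^k$ then gives

$$0\in\partial_{2^{-l}}f(x^k)+\lambda_l\,\partial\psi(0).\tag{4.5}$$

If the loop never ends, let $l\to\infty$. Otherwise let $l_k$ be the successful index. It decreases $f$ by at least $\lambda_{l_k}\epsilon2^{-l_k}/4$. Since $f$ is bounded below, $l_k\to\infty$. Now pass to the limit in (4.5) with $l=l_k-1$, using the closed graph property. □

## 5. Comparison of regularizations

We return to the two examples. For the first, Theorems 3.3, 3.4 and 4.4 give (1.4) and the following estimate.

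**COROLLARY 5.1.** *There is an absolute constant $C$ such that, in the Euclidean case with $\kappa\ge32$ and $K\ge250$,*

$$C^{-n}K\kappa^{(n-1)/2}\le T_{\rm loc}\le C^nK\kappa^{(n-1)/2}\log\kappa.$$

For fixed $K\ge4$, Theorem 3.3 makes $T$ exponential in $n$ as soon as $\kappa>\sqrt2$. This threshold cannot be lowered.

**PROPOSITION 5.2.** *In the Euclidean case with $1<\kappa<\sqrt2$, if the oracle returns a subgradient, then*

$$T_{\rm loc}\le2+\frac{K\kappa}{2-\kappa^2}.$$

*Proof.* Let $g\in\partial f(x)$ be the reply at the center. If $x$ is not $\delta$-stationary, some unit vector $v$ has $\langle\zeta,v\rangle<-\epsilon$ for all $\zeta\in\partial_\delta f(x)$, including $g$. Splitting vectors along $v$ and $v^\perp$ gives

$$\langle\zeta,g\rangle\ge\epsilon^2-(L^2-\epsilon^2).$$

By (1.5), the point $x-\delta g/L$ decreases $f$ by at least $\epsilon\delta(2-\kappa^2)/\kappa$. Query this point, move there if this decrease occurs, and stop otherwise. There are at most $K\kappa/(2-\kappa^2)$ moves. □

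For Example 2, $\delta$-stationarity means that some element of $\partial_\delta f(x)$ has all its coordinates at most $\epsilon$ in absolute value. This weaker requirement has polynomial cost in the dimension at fixed accuracy.

**COROLLARY 5.3.** *Let $\Psi(x,y)$ be $\epsilon\sum_i|x_i-y_i|$ or $\epsilon\sum_i\log(1+|x_i-y_i|)$. Fix $\kappa\ge12$ and $K\ge4\kappa$. For all sufficiently large $n$, both $S$ and $T$ lie between $n^{c\kappa^2}$ and $n^{C\kappa^2}$, where $c,C>0$ are absolute constants.*

*Proof.* Here $W$ is the $l_1$ ball of radius $\kappa$. We use Maurey's argument [15]. Each $w\in W$ is the mean of a random vector with values in $\{0,\pm\kappa e_1,\dots,\pm\kappa e_n\}$. An average of $k$ independent copies has mean square error at most $\kappa^2/k$. Thus $(2n+1)^k$ balls of radius $\kappa/\sqrt k$ cover $W$. For $k>(800\kappa)^2$ this gives $M(1/400)\le(2n+1)^k$, and Theorem 4.4 yields the upper bound.

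For the lower bound, put $k=\lfloor\kappa^2/144\rfloor$ and $p=\lfloor n/k\rfloor$. Take $k$ disjoint blocks of $p$ coordinates. Consider the $p^k$ vectors having one entry $\kappa/k$ in each block and zeros elsewhere. At most $2^kp^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks.

Greedy selection therefore gives at least $2^{-k}p^{k/2}$ vectors that differ pairwise in at least $k/2$ blocks. Their mutual distances are at least $\kappa/\sqrt k\ge12$. Theorem 3.3(ii) applies, because $K\ge4\kappa$ means $\Delta\ge4L\delta$. □

## 6. Conclusion

In fixed dimension, a deterministic step with Euclidean nonsmooth regularization costs $(L/\epsilon)^{(n-1)/2}$ oracle calls for small $\epsilon/L$, up to constants and one logarithm. Derivatives of any order cannot improve this exponent. A bundle of function values attains it, because each failed trial is compared with many earlier points.

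We have not determined the constant in the factor $C^n$, the need for the logarithm, or the dependence on $K$ for methods that may query far from their center. For general regularizations, our two bounds use packing numbers at different scales. Finally, Procedure 1 manipulates a net of exponential size in the Euclidean case, so its saving is in oracle calls and not in arithmetic.

## REFERENCES

[1] C. Audet and J. E. Dennis. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.

[2] A. Bihain. Optimization of upper semidifferentiable functions. *Journal of Optimization Theory and Applications*, 44:545–568, 1984.

[3] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *Conference on Learning Theory*, 2020.

[4] S. Chrétien and A. O. Hero. Generalized proximal point algorithms and bundle implementations. Manuscript, University of Michigan.

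[5] F. H. Clarke. *Optimization and nonsmooth analysis*. Wiley-Interscience, 1983.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *Advances in Neural Information Processing Systems*, 2022.

[7] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[8] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *Conference on Learning Theory*, 2023.

[9] K. C. Kiwiel. A linearization algorithm for nonsmooth minimization. *Mathematics of Operations Research*, 10:185–194, 1985.

[10] S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Mathematics of Operations Research*, 49, 2024.

[11] C. Lemaréchal. An extension of Davidon methods to nondifferentiable problems. *Mathematical Programming Study*, 3, 1975.

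[12] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[13] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[14] R. Mifflin. An algorithm for constrained optimization with semismooth functions. *Mathematics of Operations Research*, 2:191–207, 1977.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] D. Shanks. Class number, a theory of factorization, and genera. *Proceedings of Symposia in Pure Mathematics*, 20:415–440, 1971.

[17] L. Tian and A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. *Mathematical Programming*, 208, 2024.

[18] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

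[19] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *International Conference on Machine Learning*, 2020.
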